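# A fractional neuron at rest determines its order up to one twin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized fractional neuronal model, memory enters through a Caputo derivative of order $\alpha$ and through a latent input that is only assumed to have stationary increments. We ask whether the fluctuations of the potential can separate the two when there is no deterministic transient. They can, up to a two-fold ambiguity. From one path on an arbitrarily short initial window we construct two estimators, the nearer of which converges to $\alpha$ almost surely. This holds for every Gaussian input, with no condition on its spectrum. The second candidate cannot be removed: any two parameter vectors, even a fractional one and a classical one, give the same law on a short window for suitable inputs. We find all such coincidences and show that a covariance never fits three parameter vectors. Gaussian models of different orders have singular laws unless their inputs scale at zero like fractional Brownian motions with indices $H$ and $1-H$. For fractional Brownian inputs we give the exact criterion for equivalence.

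## 1. Introduction

Fractional integrate-and-fire models describe a membrane whose response depends on its whole history [17]. Synaptic input has a history of its own, and models with both effects were developed in [16]. Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari [8] recently proposed the general form

$$
D^\alpha V_t=AV_t+\eta(t),\qquad d\eta(t)=\Theta(b-\eta(t))\,dt+\sigma\,dG_t,\qquad \eta(0)=0. \tag{1.1}
$$

Here only $V$ is observed, and $G$ is a process with stationary increments. Taking $V_0=1$, they read $\alpha$ from the initial relaxation $V_t-1\sim At^\alpha/\Gamma(1+\alpha)$, assuming that $\eta$ is Hölder continuous of order greater than $\alpha$.

Short-time recovery of the order is also established in deterministic inverse problems [6]. Ashurov and Yamamoto [1, 2] allow an unknown source. Their short-time results require a nonzero leading coefficient, supplied by the initial state or by the source at time zero. Their other results use observations for all times and an exponentially integrable source.

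In this article we consider a neuron at rest, $V_0=b=0$, whose random input is switched on at time zero. None of the above conditions holds, and the whole signal is fluctuation. Our question is the following.

> If nothing is known about the spectrum of the input, can the memory of the membrane be told from the memory of the input?

One might expect a negative answer. In the stationary regime one sees only the product of the input spectrum and the squared gain of the membrane, and an unknown spectrum can absorb a change in the gain. However, the input has stationary increments from the start, while the membrane starts with an empty memory. This difference reduces the ambiguity from a continuum to at most two points, which we call *twins*.

We prove four results.

1. One path on $[0,T]$ gives two estimators, the nearer of which converges to $\alpha$ for every Gaussian input. The sign of the correlation between adjacent input increments selects the right one (Theorem 2.3).
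2. For inputs of finite variance, the covariance of $V$ on $[0,T]^2$ fits at most two vectors $(\alpha,A,\Theta)$. Every pair of vectors occurs on a short window, for explicit inputs (Theorem 2.6).
3. A Gaussian model is singular to every Gaussian model of another order, unless $\mathbb EG_t^2$ is regularly varying at zero with some index $2H$. In that case the only possible other order is $\alpha+2H-1$ (Theorem 2.7).
4. For fractional Brownian inputs with matched amplitudes, the twins $(\alpha,H)$ and $(\alpha+2H-1,1-H)$, $H\ne1/2$, have equivalent laws exactly when both orders exceed $1/2$ (Theorem 2.8).

The closest earlier result is Jost's identity [9], by which a suitable fractional integral of a fractional Brownian motion (fBm) of index $H<1/2$ is an fBm of index $1-H$. Molchan [15] found the resulting symmetry $(\alpha,H)\mapsto(\alpha+2H-1,1-H)$ of fractionally integrated fBm and applied it to persistence. These works exhibit twins when $A=\Theta=0$. We show that this symmetry is the only obstruction to recovering the order, among all Gaussian inputs and from a single path.

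The proofs also use some known ideas. Theorem 2.6 rests on the displacement structure of covariances [10, 12], and the exchange it describes is the classical duality of Krein strings [5]. The geometry of the Cauchy likelihood is taken from [14]. The threshold $1/2$ has the same square-integrability origin as the thresholds for mixed fBm in [3, 18]. To our knowledge, Theorems 2.3 and 2.7 have no earlier counterpart.

Section 2 contains the estimators, the theorems and their proofs. Section 3 works out examples, and Section 4 lists limitations and open questions.

## 2. Theoretical approach

We absorb $\sigma$ into $G$ and write the resting model in integral form:

$$
V=I^\alpha(AV+\eta),\qquad \eta(t)=G_t-\Theta\int_0^te^{-\Theta(t-u)}G_u\,du. \tag{2.1}
$$

Here $I^\alpha$ is convolution on $[0,\infty)$ with $t^{\alpha-1}/\Gamma(\alpha)$. The parameter is $\vartheta=(\alpha,A,\Theta)$ with $\alpha\in(0,1]$, $A<0$ and $\Theta>0$. The value $\alpha=1$ is the classical leaky integrator.

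An *input* is a centered, measurable, mean-square continuous process $G$ with stationary increments and $G_0=0$, not identically zero. Its variance has the spectral representation [19]

$$
v(t)=\mathbb EG_t^2=\int_{[0,\infty)}\frac{2(1-\cos\lambda t)}{\lambda^2}\,\mu(d\lambda),\qquad 0<\int\frac{\mu(d\lambda)}{1+\lambda^2}<\infty. \tag{2.2}
$$

Every such measure $\mu$ comes from a Gaussian input. By Fatou's lemma, $v(t)>0$ for all small $t>0$. A *model* is a pair $(\vartheta,G)$, and its *law* is the law of $V$ on $L^2(0,T)$, where $T>0$ is fixed.

Write $\mathcal L$ for the Laplace transform and put

$$
P(z)=(z^\alpha-A)(z+\Theta).
$$

The solution of (2.1) is $V=h*G$, where $h=k'\in L^1(0,\infty)$ and

$$
k(t)=\int_0^te^{-\Theta(t-u)}u^{\alpha-1}E_{\alpha,\alpha}(Au^\alpha)\,du,\qquad \mathcal Lk=1/P.
$$

Here $E_{\alpha,\beta}$ is the Mittag-Leffler function. The function $k$ is positive and real-analytic on $(0,\infty)$. Convolution with $h$ is injective on $L^1(0,T)$, since in (2.1) $V=0$ forces $\eta=0$ and then $G=0$. We identify parameters with the same $P$. This only identifies $(1,A,\Theta)$ with $(1,-\Theta,-A)$.

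For $z>0$ define

$$
Y(z)=z\int_0^Te^{-zt}V_t\,dt,\qquad Z(z)=z\int_0^\infty e^{-zt}G_t\,dt,
$$

$$
F(z)=\frac{z^2}{2}\mathcal Lv(z)=\int\frac{z}{z^2+\lambda^2}\,\mu(d\lambda).
$$

The function $zF(z)$ is nondecreasing, and $F(z)/z$ decreases to zero. Only $Y$ is observable. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm.

**Lemma 2.1.** *For every input and all $z,w>0$,*

$$
\mathbb E\,Z(z)Z(w)=\frac{F(z)+F(w)}{z+w}. \tag{2.3}
$$

*Moreover, there are $C$ and $z_0$, depending only on $\vartheta$ and $T$, such that*

$$
\|z^\alpha Y(z)-Z(z)\|\le Cz^{-\alpha}\|Z(z)\|,\qquad z\ge z_0. \tag{2.4}
$$

*Proof.* We have $2\,\mathbb EG_sG_t=v(s)+v(t)-v(|s-t|)$. The double Laplace transform of $v(|s-t|)$ is $(\mathcal Lv(z)+\mathcal Lv(w))/(z+w)$. This gives (2.3).

Put $S=\|Z(z)\|$, so that $S^2=\int(z^2+\lambda^2)^{-1}\mu(d\lambda)$. The integrand in (2.2) is at most $(4+z^2t^2)/(z^2+\lambda^2)$. Hence $\|G_t\|\le(2+zt)S$ and $\|\eta(t)\|\le2(2+zt)S$.

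The quantity $M=z\int_0^\infty e^{-zt/2}\|V_t\|\,dt$ is finite, and (2.1) gives

$$
M\le(z/2)^{-\alpha}(|A|M+16S).
$$

Thus $M\le64z^{-\alpha}S$ once $(z/2)^\alpha\ge2|A|$. Transforming (2.1) gives

$$
z^{1+\alpha}\mathcal LV(z)=Az\,\mathcal LV(z)+\frac{z}{z+\Theta}Z(z).
$$

The left side of (2.4) is therefore at most $z^\alpha e^{-zT/2}M+|A|M+\Theta S/z$, which proves the bound. ∎

Expanding with (2.3), we obtain for $c>0$ and real $x$

$$
\mathbb E\big[(Z(z)-xZ(cz))(Z(z)-cxZ(cz))\big]=\|Z(z)\|^2\,(1-x)\Big(1-x\frac{F(cz)}{F(z)}\Big). \tag{2.5}
$$

The root $x=1$ does not depend on the input. It expresses that a stationary process is uncorrelated with its derivative. Since (2.5) is quadratic, the input contributes just one more root.

A single path gives one observation at each scale $z$, with an unknown variance. We remove the variances by taking ratios, which have Cauchy laws in the Gaussian case. Let $\mathbb H$ be the open upper half-plane.

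**Definition 2.2.** Put $R_j=Y(2^j)/Y(2^{j+1})$, with $R_j=0$ if the denominator vanishes. Let $\hat\zeta_n=\hat x_n+\mathrm i\hat y_n$ maximize the Cauchy likelihood

$$
\prod_{j=1}^n\frac{\operatorname{Im}\zeta}{|R_j-\zeta|^2},\qquad\zeta\in\mathbb H.
$$

If some value occurs at least $n/2$ times among $R_1,\dots,R_n$, let $\hat\zeta_n$ be the smallest such value instead. Set

$$
\hat\alpha_n^\pm=\log_2\max\Big\{\frac12,\ \frac{3\hat x_n\pm\sqrt{(\hat x_n^2-8\hat y_n^2)_+}}{4}\Big\}. \tag{2.6}
$$

Outside the exceptional case the likelihood tends to zero at the boundary of $\mathbb H$, so a maximizer exists. It is unique [4]. With $\phi_\zeta(x)=(x-\zeta)/(x-\bar\zeta)$, differentiation in $\bar\zeta$ gives

$$
\sum_{j=1}^n\phi_{\hat\zeta_n}(R_j)=0. \tag{2.7}
$$

To state the first main theorem, put

$$
r(t)=\frac{v(2t)}{2v(t)}=1+\operatorname{corr}(G_t,\,G_{2t}-G_t).
$$

**Theorem 2.3.** *Let $G$ be any Gaussian input. As $n\to\infty$, the following hold almost surely.*

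1. *$\min\{|\hat\alpha_n^--\alpha|,\ |\hat\alpha_n^+-\alpha|\}\to0$.*
2. *If $\liminf_{t\to0}r(t)\ge1$, then $\hat\alpha_n^-\to\alpha$. If $\limsup_{t\to0}r(t)\le1$, then $\hat\alpha_n^+\to\alpha$.*
3. *If $r(t)\to2^{2H-1}$ as $t\to0$, then $\hat\alpha_n^-$ and $\hat\alpha_n^+$ converge to the smaller and the larger of $\alpha$ and $\alpha+2H-1$.*

*For fixed $\vartheta$ and $T$, the convergence in part 1 also holds in probability uniformly over all Gaussian inputs.*

*Proof.* No constant below depends on $G$.

*Step 1: the Cauchy parameters lie on one semicircle.* Put

$$
q=2^\alpha,\qquad Z_j=Z(2^j),\qquad R_j^0=\frac{qZ_j}{Z_{j+1}},\qquad\rho_j=\frac{F(2^j)}{F(2^{j+1})}\in[\tfrac12,2].
$$

Let $\mathcal C_\xi$ be the Cauchy law with location $\operatorname{Re}\xi$ and scale $\operatorname{Im}\xi\ge0$. For real $\xi$ it is a point mass. If $u$ is holomorphic in $\mathbb H$ and continuous on $\overline{\mathbb H}\cup\{\infty\}$, then $\int u\,d\mathcal C_\xi=u(\xi)$.

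A ratio $X/X'$ of centered jointly Gaussian variables has law $\mathcal C_\xi$, where $\operatorname{Re}\xi=\mathbb EXX'/\|X'\|^2$ and $|\xi|=\|X\|/\|X'\|$. By (2.3), $R_j^0$ therefore has law $\mathcal C_{\xi(\rho_j)}$, where

$$
\xi(\rho)=\frac q3\Big(2(1+\rho)+\mathrm i\sqrt{2(2\rho-1)(2-\rho)}\Big). \tag{2.8}
$$

As $\rho$ runs through $[1/2,2]$, this point runs through the closed upper semicircle $\mathcal S$ with diameter $[q,2q]$. At $\xi(\rho)$, formula (2.6) returns the smaller and the larger of $\alpha$ and $\alpha+\log_2\rho$.

*Step 2: a law of large numbers across scales.* The sequence $(Z_j)$ need not be mixing. We show that at each scale either the ratio is almost deterministic or the sequence loses some correlation.

Fix an integer $m\ge1$, on which constants may depend. Put $u=\phi_{\mathrm i}^m$ and $U_j=u(R_j^0)-u(\xi(\rho_j))$. Then $\mathbb EU_j=0$ and $|U_j|\le2$. Let $d_j=\log2-|\log\rho_j|\ge0$. By (2.3), for $l\le j$,

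$$
0<\operatorname{corr}(Z_l,Z_j)=\frac{\cosh\big(\frac12\sum_{a=l}^{j-1}\log\rho_a\big)}{\cosh\big(\frac12(j-l)\log2\big)}\le2\exp\Big(-\frac12\sum_{a=l}^{j-1}d_a\Big). \tag{2.9}
$$

The equality also shows that $1-\operatorname{corr}(Z_j,Z_{j+1})\ge d_j/C$. By (2.8), $\operatorname{Im}\xi(\rho_j)\le C\sqrt{d_j}$.

Fix $\delta\in(0,1]$. If $d_j<\delta$, then, since $u$ is bounded and Lipschitz on $\mathbb R$,

$$
\mathbb E|U_j|^2\le C\,\mathbb E\min\{1,|R_j^0-\operatorname{Re}\xi(\rho_j)|^2\}\le C\operatorname{Im}\xi(\rho_j)\le C\sqrt\delta.
$$

Let $j_1<j_2<\cdots$ be the remaining indices. At such an index $j$, a unit-variance combination of $Z_j/\|Z_j\|$ and $Z_{j+1}/\|Z_{j+1}\|$ has coefficients bounded by $C\delta^{-1/2}$. For $a<a'$, (2.9) then bounds all correlations between the spans of $(Z_{j_a},Z_{j_a+1})$ and $(Z_{j_{a'}},Z_{j_{a'}+1})$ by

$$
C\delta^{-1}e^{-\delta(a'-a)/2}.
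$$

For two jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear functions [11]. So $|\mathbb EU_{j_a}\overline{U_{j_{a'}}}|$ satisfies the same bound, whose sum over $a'>a$ is at most $C\delta^{-2}$. Splitting the indices into the two classes and taking $\delta=n^{-2/5}$, we get

$$
\mathbb E\Big|\frac1n\sum_{j\le n}U_j\Big|^2\le C\Big(\sqrt\delta+\frac1{n\delta^2}\Big)\le Cn^{-1/5}.
$$

The averages thus tend to zero almost surely along $n=l^6$. Since $|U_j|\le2$, they do so along all $n$.

*Step 3: passing to the observed ratios.* Write $2^{j\alpha}Y(2^j)=Z_j(1+\varepsilon_j)$. Gaussianity gives $\mathbb P(|Z_j|\le2^{-j\alpha/3}\|Z_j\|)\le2^{-j\alpha/3}$. Together with (2.4) and Markov's inequality, this yields

$$
\mathbb P(|\varepsilon_j|>2^{-j\alpha/3})\le C2^{-j\alpha/3}.
$$

When $\varepsilon_{j+1}\ne-1$ we have $R_j=R_j^0(1+\varepsilon_j)/(1+\varepsilon_{j+1})$. Also $|xu'(x)|\le m$ on $\mathbb R$. Hence $\mathbb E|u(R_j)-u(R_j^0)|\le C2^{-j\alpha/3}$, which is summable.

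Let $\Lambda_n$ be the empirical law of $R_1,\dots,R_n$, and let $\bar\Lambda_n=n^{-1}\sum_{j\le n}\mathcal C_{\xi(\rho_j)}$. The distance

$$
\Delta(\Lambda,\Lambda')=\sum_{m\ge1}2^{-m}\Big|\int\phi_{\mathrm i}^m\,d(\Lambda-\Lambda')\Big|
$$

metrizes weak convergence on the circle $\mathbb R\cup\{\infty\}$. We have shown that

$$
\Delta(\Lambda_n,\bar\Lambda_n)\to0\ \text{ almost surely},\qquad\sup_G\mathbb E\,\Delta(\Lambda_n,\bar\Lambda_n)\to0. \tag{2.10}
$$

*Step 4: a deterministic claim.* Let $\nu$ be a probability measure on a closed subarc $\mathcal S'$ of $\mathcal S$, possibly a single point. Suppose that the empirical laws of some real samples converge to $\Lambda=\int\mathcal C_\xi\,\nu(d\xi)$. Suppose also that their fitted values $\zeta_n$ from Definition 2.2 converge to $\zeta\in\overline{\mathbb H}\cup\{\infty\}$. We claim that $\zeta\in\mathcal S'$.

First let $\zeta\in\mathbb H$. Then $\phi_{\zeta_n}\to\phi_\zeta$ uniformly on $\mathbb R$, so (2.7) gives $\int\phi_\zeta\,d\nu=0$. The set $\phi_\zeta(\mathcal S)$ is either a diameter of the unit disc or an arc of a circle orthogonal to the unit circle. Such a circle has equation $2\operatorname{Re}(\bar ay)=1+|y|^2$ for some $a\in\mathbb C$, so it carries no probability measure of mean zero. Hence $\phi_\zeta(\mathcal S')$ is a segment. It contains the mean $0=\phi_\zeta(\zeta)$, and so $\zeta\in\mathcal S'$.

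Now let $\zeta\in\mathbb R\cup\{\infty\}$, and let $O$ be a closed neighbourhood of $\zeta$ in that circle. If $\zeta_n\in\mathbb H$, then outside $O$ the function $\phi_{\zeta_n}$ is uniformly within $o(1)$ of a constant of modulus one. The constant is $1$ for finite $\zeta$, and $\zeta_n/\bar\zeta_n$ for $\zeta=\infty$. By (2.7), the empirical mass of $O$ is at least $1/2-o(1)$. For real $\zeta_n$ this holds by definition. Thus $\Lambda\{\zeta\}\ge1/2$. All atoms of $\Lambda$ lie in $\mathcal S'$, which proves the claim.

*Step 5: conclusion.* Every limit point of $n^{-1}\sum_{j\le n}\delta_{\xi(\rho_j)}$ is carried by

$$
\mathcal S'=\xi\big([\liminf\rho_j,\ \limsup\rho_j]\big).
$$

By (2.10), Step 4 and compactness, almost surely all limit points of $\hat\zeta_n$ lie in $\mathcal S'$. Since (2.6) is continuous in $\hat\zeta_n$, Step 1 gives part 1.

If the uniform statement failed, (2.10) would provide a sequence of sample sizes, inputs and outcomes along which $\Delta(\Lambda_n,\bar\Lambda_n)\to0$ while $\hat\zeta_n$ stays away from $\mathcal S$. A convergent subsequence would contradict Step 4 with $\mathcal S'=\mathcal S$.

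Finally,

$$
\frac{F(z)}{F(2z)}=\frac{\int_0^\infty e^{-x}v(x/z)\,dx}{\int_0^\infty e^{-x}\,2v(x/(2z))\,dx}.
$$

For fixed $\epsilon>0$ the range $x>\epsilon z$ contributes exponentially little to both integrals, whereas $F(z)\ge F(1)/z$ for $z\ge1$. All limit points of $\rho_j$ therefore lie between $\liminf_{t\to0}r(t)$ and $\limsup_{t\to0}r(t)$. Parts 2 and 3 follow. ∎

**Remark 2.4.** The proof uses the equation only through (2.4), which gives two extensions.

First, $AV$ may be replaced by $f(V)$ for an unknown Lipschitz function $f$ with $f(0)=0$. The proof of (2.4) then uses the Lipschitz constant in place of $|A|$, and $M$ is finite for large $z$ by Gronwall's inequality.

Second, suppose that only $N$ equally spaced values of $V$ are observed. Normalize $F(1)=1$. By (2.1), $\|V_t-V_s\|\le C|t-s|^\alpha$ on $[0,T]$, so step interpolation changes $Y(z)$ by $O(N^{-\alpha})$ in norm. Since $\|Z(z)\|\ge1/z$ for $z\geq 1$, the bound (2.4) persists for $z^{1+2\alpha}\le N^\alpha$. The uniform convergence in probability therefore holds whenever $n\to\infty$ and $n=o(\log N)$.

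**Remark 2.5.** Gaussianity cannot simply be dropped. Fix a smooth function $\varphi$ that vanishes exactly on $(-\infty,0]$. For each $\vartheta$, solve (2.1) for the smooth forcing $g_\vartheta$, zero on $(-\infty,0]$, that produces the output $\varphi$. Modify $g_\vartheta$ outside $[-T,T]$ so that it is smooth and $4T$-periodic. If $\tau$ is uniform on $[0,4T]$, then $G_t=g_\vartheta(t-\tau)-g_\vartheta(-\tau)$ is a bounded input. On the event $\{\tau<T\}$ we observe $V_t=\varphi(t-\tau)$, whatever $\vartheta$ is. So no fixed finite list of estimators works for all inputs.

We next show that two candidates are necessary. For distinct parameters $\vartheta_1,\vartheta_2$, define

$$
w_{12}(t)=\frac1\pi\int_{\mathbb R}\frac{2(1-\cos\lambda t)}{\lambda^2}\operatorname{Re}\frac{P_1(\mathrm i\lambda)}{P_2(\mathrm i\lambda)}\,d\lambda, \tag{2.11}
$$

and define $w_{21}$ by exchanging the indices. The ratio $P_1/P_2$ is holomorphic in the right half-plane and continuous on its closure. At infinity it is $O(|z|^\kappa)$, where $\kappa=|\alpha_1-\alpha_2|<1$. Poisson's formula therefore gives

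$$
\mathcal Lw_{12}(z)=\frac{2P_1(z)}{z^2P_2(z)}. \tag{2.12}
$$

The next theorem does not assume Gaussianity. Deterministic values of $V_0$ and $b$ change only the mean of $V$, so its statements about covariances also apply to (1.1).

**Theorem 2.6.** *Let $\vartheta_1\ne\vartheta_2$.*

1. *The models $(\vartheta_1,G_1)$ and $(\vartheta_2,G_2)$ give the same covariance of $V$ on $[0,T]^2$ if and only if, for some $c>0$,*
$$
v_1=c\,w_{12}\quad\text{and}\quad v_2=c\,w_{21}\quad\text{on }[0,T]. \tag{2.13}
$$
*The common covariance is then*
$$
c\int_0^{s\wedge t}\big[k_1(s-u)k_2(t-u)+k_2(s-u)k_1(t-u)\big]\,du. \tag{2.14}
$$
2. *No covariance on $[0,T]^2$ arises from three distinct parameters.*
3. *For all sufficiently small $T$ there are Gaussian inputs satisfying (2.13), and the two laws then coincide. If $\Theta_1=\Theta_2$, one pair of inputs works for all $T$.*

*Proof.* Extend all functions by zero to negative times, and let $\mathbf 1$ be the indicator of $[0,\infty)$. The covariance of $G$ is

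$$
\Sigma^G(s,t)=\tfrac12\big[v(s)\mathbf 1(t)+\mathbf 1(s)v(t)-v(|s-t|)\mathbf 1(s)\mathbf 1(t)\big].
$$

Apply $\partial_s+\partial_t$ in the sense of distributions. The terms $\delta_0\otimes v$ and $v\otimes\delta_0$ cancel, leaving $\frac12(v'\otimes\mathbf 1+\mathbf 1\otimes v')$. The covariance of $V$ is $\Sigma^V=(h\otimes h)*\Sigma^G$. Hence

$$
(\partial_s+\partial_t)\Sigma^V=g\otimes k+k\otimes g,\qquad g=\tfrac12(h*v)'. \tag{2.15}
$$

Since $\Sigma^V$ vanishes off the positive quadrant, (2.15) determines it on $(-\infty,T)^2$. Neither $k$ nor $g$ is zero on $(-\infty,T)$, the latter because convolution with $h$ is injective.

Suppose that the two covariances agree. Testing (2.15) on $\varphi\otimes\varphi$ gives

$$
k_1(\varphi)g_1(\varphi)=k_2(\varphi)g_2(\varphi),\qquad\varphi\in C_c^\infty(-\infty,T).
$$

A product of two nonzero linear forms determines its factors up to order and scalars. If $k_1$ and $k_2$ were proportional on $(0,T)$, analyticity would make $P_1$ and $P_2$ proportional. They would then be equal, since $P_i(z)\sim z^{1+\alpha_i}$. So the factors are exchanged: for some $c\ne0$,

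$$
g_1=ck_2,\qquad g_2=ck_1\qquad\text{on }(-\infty,T). \tag{2.16}
$$

Conversely, (2.15) and (2.16) imply that both covariances equal (2.14). Setting $s=t$ shows that $c>0$.

By (2.12), $\frac12h_1*w_{12}=\mathbf 1*k_2$. The first equality in (2.16) therefore says that $h_1*(v_1-cw_{12})=0$ on $[0,T]$, that is, $v_1=cw_{12}$ there. The second is symmetric. This proves part 1.

A third parameter would make $g_1$ proportional to both $k_2$ and $k_3$. As above, $\vartheta_2=\vartheta_3$, which proves part 2.

For part 3, put $f(\lambda)=\operatorname{Re}(P_1/P_2)(\mathrm i\lambda)$. For $\lambda\ge0$, both numbers $(\mathrm i\lambda)^{\alpha_i}-A_i$ have argument in $[0,\pi/2)$. If $\Theta_1=\Theta_2$, it follows that $f>0$, so (2.11) is of the form (2.2).

In general $f$ is even and continuous, and $f(\lambda)\sim\cos(\pi\kappa/2)|\lambda|^{\alpha_1-\alpha_2}$ at infinity. Choose an even $\varphi\in C_c(\mathbb R)$ and $c_0>0$ with

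$$
f+\varphi\ge c_0(1+|\lambda|)^{-\kappa}.
$$

Let $\chi$ be a real, even Schwartz function whose Fourier transform is $1$ on $[-1,1]$, and put $\chi_T(\lambda)=T\chi(T\lambda)$. For $T\le1$,

$$
|\varphi*\chi_T(\lambda)|\le\frac{CT}{1+T|\lambda|}\le CT^{1-\kappa}(1+|\lambda|)^{-\kappa}.
$$

Thus $\tilde f=f+\varphi-\varphi*\chi_T$ is positive for small $T$. The Fourier transform of $\tilde f-f$ vanishes on $[-T,T]$. Since

$$
\frac{1-\cos\lambda t}{\lambda^2}=\int_0^t(t-u)\cos\lambda u\,du,
$$

replacing $f$ by $\tilde f$ does not change (2.11) for $t\le T$. This gives $G_1$, and $G_2$ is constructed in the same way. ∎

Different laws need not be distinguishable from one path, because they may be equivalent. We use the Feldman–Hájek theorem in the following form [7, Chapter III]. Two centered Gaussian laws are either equivalent or mutually singular. They are equivalent if and only if both of the following hold:

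- they induce equivalent $L^2$ seminorms on the continuous linear functionals;
- on the completion $\mathcal H$ for the first law, $\mathbb E_2XX'=\langle X,(I+K)X'\rangle_{\mathcal H}$ for a Hilbert–Schmidt operator $K$.

**Theorem 2.7.** *Consider two models with Gaussian inputs and $\alpha_1\ne\alpha_2$. If their laws are not mutually singular, then $v_1$ and $v_2$ are regularly varying at zero with indices*

$$
2H_1=1+\alpha_2-\alpha_1,\qquad2H_2=1+\alpha_1-\alpha_2.
$$

*Moreover, $z^{-2\alpha_1}F_1(z)\sim z^{-2\alpha_2}F_2(z)$ as $z\to\infty$.*

*Proof.* Assume $\alpha_1>\alpha_2$. By Lemma 2.1,

$$
\mathbb E_iY(z)^2\sim z^{-2\alpha_i-1}F_i(z).
$$

The laws are equivalent, so these two quantities are comparable. Since $zF_2(z)$ is nondecreasing, it follows that $zF_1(z)\to\infty$. In the first model, for fixed $w$, (2.3) gives

$$
0\le\frac{\mathbb EZ(z)Z(w)}{\|Z(z)\|}\le\sqrt{\frac{F_1(z)}z}+\frac{F_1(w)}{\sqrt{zF_1(z)}}\longrightarrow0.
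$$

Thus $Z(z)/\|Z(z)\|$ tends weakly to zero. By (2.4), so does $e_z=Y(z)/\|Y(z)\|\in\mathcal H$. Since $K$ is compact, $Ke_z\to0$ in norm. Consequently, for fixed $c,c'>0$,

$$
(\mathbb E_2-\mathbb E_1)\big[Y(cz)Y(c'z)\big]=o\big(\mathbb E_1Y(z)^2\big). \tag{2.17}
$$

Taking $c=c'=1$ proves the last assertion of the theorem.

Fix $c>0$ with $c\ne1$, and put

$$
Q(z)=\big(Y(z)-c^{\alpha_2}Y(cz)\big)\big(Y(z)-c^{1+\alpha_2}Y(cz)\big).
$$

By (2.4) and (2.5),

$$
\frac{\mathbb E_iQ(z)}{\mathbb E_iY(z)^2}=(1-c^{\alpha_2-\alpha_i})\Big(1-c^{\alpha_2-\alpha_i}\frac{F_i(cz)}{F_i(z)}\Big)+o(1).
$$

For $i=2$ this tends to zero. By (2.17) it also tends to zero for $i=1$, and so $F_1(cz)/F_1(z)\to c^{\alpha_1-\alpha_2}$. Hence $F_1$ is regularly varying at infinity with index $\alpha_1-\alpha_2$, and $F_2$ with index $\alpha_2-\alpha_1$.

It remains to pass from $F$ to $v$. Suppose that $F$ is regularly varying with index $\gamma\in(-1,1)$. Let $m_t$ be the image under $\lambda\mapsto\lambda t$ of the probability measure

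$$
\frac{t\,\mu(d\lambda)}{F(1/t)(1+\lambda^2t^2)}.
$$

For every $c>0$, as $t\to0$,

$$
\int\frac{c(1+x^2)}{c^2+x^2}\,m_t(dx)=\frac{F(c/t)}{F(1/t)}\longrightarrow c^\gamma.
$$

The integrands are continuous on the compact space $[0,\infty]$. A limit point of $m_t$ has no atom at infinity, as one sees by dividing by $c$ and letting $c\to\infty$. By uniqueness of the Stieltjes transform, it is the law with density proportional to $x^\gamma/(1+x^2)$. So $m_t$ converges to this law. Now

$$
\frac{v(t)}{tF(1/t)}=\int\frac{2(1-\cos x)(1+x^2)}{x^2}\,m_t(dx).
$$

The integrand is bounded and continuous on $[0,\infty)$, so the ratio has a positive limit. Thus $v$ is regularly varying at zero with index $1-\gamma$. ∎

For fractional Brownian inputs, which are the ones simulated in [8], we can give a necessary and sufficient condition.

**Theorem 2.8.** *Let $G_i=\sigma_iB^{H_i}$, where $B^{H_i}$ is a standard fBm, and let $\alpha_1>\alpha_2$. The two laws are equivalent if and only if*

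$$
H_1+H_2=1,\qquad\alpha_1+H_1=\alpha_2+H_2,\qquad\sigma_1^2\,\Gamma(2H_1+1)=\sigma_2^2\,\Gamma(2H_2+1) \tag{2.18}
$$

*and $\alpha_2>1/2$. Otherwise they are mutually singular. The criterion does not involve $A_i$, $\Theta_i$ or $T$.*

*Proof.* Here $F_i(z)=\frac12\sigma_i^2\Gamma(2H_i+1)z^{1-2H_i}$, so (2.18) is necessary by Theorem 2.7. Assume (2.18), and put $\kappa=\alpha_1-\alpha_2=1-2H_1$.

*Step 1: reduction to one input.* We have $F_1(z)=cz^\kappa$ and $F_2(z)=cz^{-\kappa}$ with the same $c$. Since $(zw)^{-\kappa}(z^\kappa+w^\kappa)=z^{-\kappa}+w^{-\kappa}$, formula (2.3) shows that $G_2$ has the law of $I^\kappa G_1$. This is Jost's identity. The second output therefore has the law of $h_1*(G_1+\psi*G_1)$, where

$$
1+\mathcal L\psi(z)=\frac{(1-A_1z^{-\alpha_1})(1+\Theta_1z^{-1})}{(1-A_2z^{-\alpha_2})(1+\Theta_2z^{-1})}. \tag{2.19}
$$

Indeed, $z^{-a}$ is the transform of a kernel of norm $\omega^{-a}$ in $L^1(e^{-\omega t}dt)$. For large $\omega$, a Neumann series in this convolution algebra produces $\psi$. It also produces a kernel for the reciprocal of (2.19).

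Fix such an $\omega$ and put $p(\lambda)=\mathcal L\psi(\omega-\mathrm i\lambda)$. Since $\alpha_2<\alpha_1\le1$,

$$
|p(\lambda)|\le C(1+|\lambda|)^{-\alpha_2},\qquad p(\lambda)\sim A_2e^{\mathrm i\pi\alpha_2/2}\lambda^{-\alpha_2}\quad(\lambda\to+\infty). \tag{2.20}
$$

Convolution with $h_1$ is continuous and injective on $L^2(0,T)$, so it preserves equivalence and singularity of laws. It suffices to compare $G_1$ with $G_1+\psi*G_1$.

*Step 2: the operator $K$.* Every continuous linear functional on $L^2(0,T)$ has the form $X\mapsto X(f)=-\int_0^Tf'X\,dt$, with $f'\in L^2(0,T)$ and $f(T)=0$. Extend $f$ by zero and write $\mathcal F$ for the Fourier transform. By (2.2), $\mathbb EG_1(f)^2$ is a constant multiple of $\int|\mathcal Ff(\lambda)|^2|\lambda|^\kappa d\lambda$.

Put $s=\kappa/2<1/2$, and let $W^s$ be the $L^2$ Sobolev space of order $s$ on $\mathbb R$. The completion $\mathcal H$ is, with an equivalent norm, the subspace of $W^s$ of functions vanishing off $[0,T]$. Since $s<1/2$, multiplication by $\mathbf 1_{(0,T)}$ is bounded on $W^s$ [13, Chapter 1, §11].

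By Fubini's theorem, $(G_1+\psi*G_1)(f)=G_1(f+Nf)$, where

$$
Nf(t)=\mathbf 1_{(0,T)}(t)\int_0^\infty\psi(u)f(t+u)\,du=\mathbf 1_{(0,T)}(t)\,e^{-\omega t}\,\Pi(e^{\omega\cdot}f)(t).
$$

Here $\Pi$ is the Fourier multiplier with symbol $p$. Thus $N$ is bounded on $\mathcal H$. The reciprocal of (2.19) gives a bounded inverse of $I+N$ in the same way. The two laws are therefore equivalent if and only if

$$
K=N+N^*+N^*N
$$

is Hilbert–Schmidt. From now on we complexify $\mathcal H$.

*Step 3: the case $\alpha_2>1/2$.* Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[0,T]$. On $\mathcal H$, the functional $f\mapsto\mathcal F(e^{\omega\cdot}f)(\lambda)$ has norm at most

$$
C\|\chi e^{(\omega-\mathrm i\lambda)\cdot}\|_{W^{-s}}\le C(1+|\lambda|)^{-s}.
$$

For an orthonormal basis $(f_j)$ of $\mathcal H$, we obtain

$$
\sum_j\|Nf_j\|_{\mathcal H}^2\le C\int|p(\lambda)|^2(1+|\lambda|)^{2s}\sum_j|\mathcal F(e^{\omega\cdot}f_j)(\lambda)|^2\,d\lambda\le C\int|p(\lambda)|^2\,d\lambda.
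$$

This is finite by (2.20). Hence $N$ and $K$ are Hilbert–Schmidt.

*Step 4: the case $\alpha_2\le1/2$.* Now take a nonzero $\chi\in C_c^\infty(0,T)$. For $j\ge1$ put $\lambda_j=2\pi j/T$ and $f_j(t)=\lambda_j^{-s}\chi(t)e^{\mathrm i\lambda_jt}$. The norms $\|f_j\|_{\mathcal H}$ are bounded above and away from zero.

Multiplication by $\chi$ maps the $T$-periodic Sobolev space of order $s$ boundedly into $\mathcal H$. Hence $\|\sum_jc_jf_j\|_{\mathcal H}^2\le C\sum_j|c_j|^2$. If $K$ were Hilbert–Schmidt, it would follow that $\sum_j|\langle Kf_j,f_j\rangle|^2<\infty$.

On the other hand,

$$
\|Nf_j-p(\lambda_j)f_j\|_{\mathcal H}^2\le C\int|p(\lambda_j+x)-p(\lambda_j)|^2(1+|x|)^{2s}|\mathcal F(\chi e^{\omega\cdot})(x)|^2\,dx.
$$

By (2.20), $\lambda_j^{\alpha_2}|p(\lambda_j+x)-p(\lambda_j)|$ tends to zero for each $x$ and is at most $C(1+|x|)^{\alpha_2}$. By dominated convergence the right side is $o(\lambda_j^{-2\alpha_2})$. Therefore

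$$
\langle Kf_j,f_j\rangle=\|f_j+Nf_j\|_{\mathcal H}^2-\|f_j\|_{\mathcal H}^2=\big(2A_2\cos(\pi\alpha_2/2)+o(1)\big)\lambda_j^{-\alpha_2}\|f_j\|_{\mathcal H}^2.
$$

This sequence is not square summable, so the laws are singular. ∎

## 3. Illustrations

The examples below evaluate the formulas of Section 2. No simulation is involved.

### 3.1. Twins with identical laws

If $\Theta_1=\Theta_2$, inverting (2.12) gives

$$
w_{12}(t)=2t^{1+\alpha_2-\alpha_1}E_{\alpha_2,\,2+\alpha_2-\alpha_1}(A_2t^{\alpha_2})-2A_1t^{1+\alpha_2}E_{\alpha_2,\,2+\alpha_2}(A_2t^{\alpha_2}).
$$

The input of the first neuron is thus built from the relaxation function of the second, and conversely.

Take $\alpha_2=1$. For every fractional membrane there is then a Gaussian input under which it has, on all of $[0,\infty)$, exactly the law of a classical leaky integrator with another Gaussian input. No number of repeated trials from rest separates the two.

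### 3.2. Fractional Brownian input

Let $G=\sigma B^H$ and $\alpha^*=\alpha+2H-1$. By Theorem 2.8, an equivalent fBm-driven model of a different order exists exactly when $H\ne1/2$ and both $\alpha$ and $\alpha^*$ lie in $(1/2,1]$. The first four rows below use the pairs simulated in [8], now started from rest.

| $(\alpha,H)$ | Limit of $(\hat\alpha_n^-,\hat\alpha_n^+)$ | Twin $(\alpha^*,1-H)$ | Status of the twin |
|---|---|---|---|
| $(0.5,\,0.5)$ | $(0.5,\,0.5)$ | $(0.5,\,0.5)$ | same order |
| $(0.5,\,0.6)$ | $(0.5,\,0.7)$ | $(0.7,\,0.4)$ | singular law |
| $(0.7,\,0.7)$ | $(0.7,\,1.1)$ | $(1.1,\,0.3)$ | order outside $(0,1]$ |
| $(0.7,\,0.8)$ | $(0.7,\,1.3)$ | $(1.3,\,0.2)$ | order outside $(0,1]$ |
| $(0.7,\,0.6)$ | $(0.7,\,0.9)$ | $(0.9,\,0.4)$ | equivalent law |
| $(0.7,\,0.65)$ | $(0.7,\,1)$ | $(1,\,0.35)$ | equivalent law, classical neuron |

In the last two rows, no estimator based on one path on $[0,T]$ is consistent at both twins. If the increments of the input are known to be nonnegatively correlated, then $\hat\alpha_n^-$ is consistent in every row.

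## 4. Conclusions

For a neuron started from rest, stationarity of the input increments is enough to reduce the order to two candidates. For Gaussian inputs, one arbitrarily short initial path suffices. Two Gaussian models of different orders can fail to be singular only if their inputs scale like fBms with indices $H$ and $1-H$, and this ambiguity does occur.

The results concern identifiability, and they assume that the onset time is known and that there is no measurement error. A grid of $N$ points resolves only about $\log_2N$ dyadic scales at the origin, so the estimators (2.6) should be expected to converge slowly. We have not determined optimal rates. It also remains open which slowly varying factors in Theorem 2.7 actually permit an equivalent twin.
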